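# On the minima above the threshold of the $p$-spin spherical model with distinct indices.

Claude

*Autonomous unpublished manuscript*

**Abstract.**

For the pure $p$-spin spherical model with Gaussian couplings among distinct spins, we count the local minima of the energy lying a fixed distance above the threshold $E_{th}$. In this range the standard TAP equations have no solution, and the rotationally invariant version of the model has no minima. With probability tending to one we find none for $p=3$, but exponentially many for every $p\ge4$ if the distance is small enough. We compute their quenched complexity exactly in a small interval above $E_{th}$, where one spin carries a finite fraction of the norm. For $p\to\infty$ we compute it asymptotically at the energies $E_{th}e^{-L}$ with $0<L=o(p)$. For large $p$ the highest minimum has energy density $-e^{-\Theta(p)}$.

## 1. Introduction.

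The energy landscape of the $p$-spin spherical model [1] is usually described as a band of exponentially many metastable states, which starts at the ground state and ends at a threshold energy $E_{th}$. Above the threshold every stationary point is expected to be unstable.

This picture comes from the TAP equations [2, 3], which can be solved only up to $E_{th}$. Cavagna, Giardina and Parisi [4] sorted the solutions by their number of unstable directions. They found that minima dominate at each energy below $E_{th}$, and concluded that counting solutions is a legitimate way of counting states. Auffinger, Ben Arous and Černý [5] proved these annealed formulas. They also proved that, with overwhelming probability, no stationary point of bounded index lies a fixed distance above the threshold [5, Theorem 2.14]. Second moments were controlled in [6, 7, 8].

The two groups of works do not use the same Hamiltonian, however. In [1, 4] each coupling involves $p$ *distinct* spins. In [5–8] repeated indices are allowed, which makes the law invariant under rotations. The difference is negligible at a configuration whose spins are all of order one, and in [4] the averaged determinant is accordingly taken to be constant on the sphere. But the sphere also contains configurations with a few spins of order $\sqrt N$. They occupy an exponentially small volume, and an exponentially large family of minima can reach them.

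Our purpose is to find how far the description of [4] can be extended for the Hamiltonian actually defined there. We do not question its formulas below $E_{th}$. We ask whether they account for all the minima, and we show that for $p\ge4$ they do not. Large spins narrow the spectrum of the Hessian and thereby stabilize exponentially many minima above the threshold. For large $p$ these persist almost up to zero energy, which is the energy of a random configuration. For $p=3$ the width of the spectrum is the same everywhere and the usual picture is correct.

In mixed models, marginal minima are known to spread over an interval of energies [9], whereas the model considered here is homogeneous. Large spins have been studied in connection with universality. Sawhney and Sellke [10] decompose the sphere according to the large coordinates in order to control the free energy. Kim [11] obtains lower bounds on averaged counts at extreme energies from localized extrema created by rare disorder, also in the absence of repeated indices. The minima found here occur for typical Gaussian disorder, at the opposite end of the band. To our knowledge their existence has not been shown before.

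Several tools are borrowed. The uniform control of the Hessian by a net follows [12], and the determinant estimate is of the type given in [13]. The second moment computation builds on [6, 14]. The idea of strengthening such a computation by concentration goes back to [15], and is used for spherical models in [16].

## 2. The complexity.

We work on the unit sphere of $\mathbb R^N$, with the energy density
$$H(x)=\sqrt{p!}\sum_{|I|=p}g_I\,x_I,\qquad x_I=\prod_{i\in I}x_i. \tag{2.1}$$
Here $I$ runs over subsets of $\{1,\dots,N\}$, and the $g_I$ are independent centred Gaussians of variance $1/N$. This is $\sqrt2$ times the energy density of [4]. The threshold and the usual complexity at the threshold are
$$E_{th}=-2\sqrt{\frac{p-1}p},\qquad \Sigma_{th}=\frac12\log(p-1)-\frac{p-2}p>0 .$$
For $L>0$ let
$$\mathcal N(L)=\#\{\text{local minima $x$ of $H$ on the sphere with } H(x)\ge E_{th}e^{-L}\}.$$
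We write *w.h.p.* for "with probability tending to one as $N\to\infty$, all other parameters being fixed".

**Theorem 1.** *Let $p\ge3$ and $L>(p-3)/8$. Then $\mathcal N(L)=0$ w.h.p.*

**Theorem 2.** *For every $p\ge4$ there is $t_p>0$ with the following property. Let $0<t<t_p$, and define $L$ by*
$$e^{-2L}=A(t):=(1-t)^{p-3}\bigl(1+(p-3)t\bigr).$$
*Then $N^{-1}\log\mathcal N(L)$ converges in probability to*
$$S(t)=\frac12\log\frac{(p-1)(1+(p-3)t)}{1+(p-2)t}+1-\frac{2(p-1)}p\,\frac{(1+(p-3)t)\,(1-pt+p(p-1)t^2)}{(1-t)^3}>0. \tag{2.2}$$
*For every $\varepsilon>0$, w.h.p. all but an exponentially small fraction of these minima have one coordinate with $|x_i^2-t|<\varepsilon$, and all other coordinates with $x_k^2<\varepsilon$.*

The new branch starts with a square root singularity:
$$S=\Sigma_{th}-\sqrt{\frac{L}{(p-2)(p-3)}}+O(L).$$

**Theorem 3.** *For every $\varepsilon>0$ there is $c>0$ with the following property. Let $p\ge1/c$ and $0<L\le cp$, and put $\sinh\zeta=4L/\sqrt p$. Then w.h.p.*
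$$\Bigl|\frac1N\log\mathcal N(L)-G\Bigr|\le\varepsilon,\qquad G=\frac12\log p-\frac32-\zeta+\frac12e^{-2\zeta}. \tag{2.3}$$

By Theorems 1 and 3, there is $c>0$ such that for all large $p$ the highest minimum lies w.h.p. between $E_{th}e^{-cp}$ and $E_{th}e^{-p/8}$. The minima that we construct for the lower bounds are *gapped*: their spherical Hessians are bounded below by a positive constant independent of $N$.

To describe the large spins we use the space $\mathcal K$ of sequences $w_1\ge w_2\ge\dots\ge0$ with $M=\sum w_i\le1$. It is compact in the product topology. We call the $w_i$ *atoms* and $s=1-M$ the *dust*. A configuration $x$ defines $w(x)\in\mathcal K$ by sorting the $x_i^2$.

Consider independent draws which hit atom $i$ with probability $w_i$ and the dust with probability $s$. Two draws *collide* if they hit the same atom. The probability of no collision among $l$ draws is
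$$a_l=F_l(w,s),\qquad F_l(w,s)=l!\,[z^l]\;e^{sz}\prod_i(1+w_iz).$$
It is a polynomial in the power sums $\sum_iw_i^k$ with $k\ge2$, so it is continuous on $\mathcal K$. We set
$$\rho_l=\frac{a_l}{a_{l-1}},\quad \rho=\rho_p,\quad T_l=1-\sum_{i<l}w_i,\quad \sigma^2=p(p-1)a_{p-2},\quad \lambda=\frac{(p-1)s}{\rho_{p-1}} .$$
We shall use four elementary facts:
$$\rho_l\ge T_l,\qquad \partial_{w_i}F_l\le\partial_sF_l=lF_{l-1},\qquad \rho_{l+1}\le\rho_l,\qquad \log F_l\ \text{is concave in }(w,s). \tag{2.4}$$
The first two follow from the definitions. For finitely many atoms and $s=0$, the third follows from Newton's inequalities. In the same case the fourth follows from the concavity of the $l$-th root of the $l$-th elementary symmetric polynomial on the positive orthant [17]. The general case is obtained by splitting $s$ into many equal atoms and passing to the limit.

We write $\Omega(u)=\int\log|u+z|\,\mu_{sc}(dz)$, where $\mu_{sc}$ is the semicircle law on $[-2,2]$. Thus $\Omega(2)=\frac12$, and $\Omega'\le1$ on $[2,\infty)$.

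We use the Kac–Rice formulas [18, Chapter 6] and the standard Gaussian concentration, isoperimetric and entropy inequalities. We also use the *norm bound*, which follows from a net argument. It says that a centred Gaussian multilinear form of fixed order, with variance $O(1/N)$ on unit vectors, has norm $O(1)$ outside an event of probability $e^{-N}$.

## 3. The Hessian spectrum.

The symbols $\nabla H$ and $\nabla^2H$ denote derivatives in $\mathbb R^N$. A stationary point of energy $E$ satisfies $\nabla H=pEx$, and its spherical Hessian is $\nabla^2H|_{x^\perp}-pE$.

Given $x$ with $a_p>0$, let $J$ index its $p$ largest squared coordinates. Let $B(x)$ be the block of $\nabla^2H(x)/\sigma$ outside $J$. The next lemma shows that each point has its own threshold, namely $E_{th}\sqrt{a_{p-2}}$.

**Lemma 1.** *The mean spectral law of $B(x)$ converges to $\mu_{sc}$ on Lipschitz test functions, uniformly in $x$. Moreover there is $c_p>0$ such that, for every $\varepsilon>0$, w.h.p. all local minima satisfy*
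$$pH(x)\le-(2-\varepsilon)\sigma,\qquad T_{p+1}\ge c_p. \tag{3.1}$$

*Proof.* Write the coordinates outside $J$ as $y=\sqrt{T_{p+1}}\,\omega$, with $|\omega|=1$. The diagonal of $B$ vanishes. For distinct $i,k,l,m\notin J$, the covariances of $\partial_i\partial_kH$ with itself, with $\partial_i\partial_lH$ and with $\partial_l\partial_mH$ are $p!/N$ times
$$e_{p-2},\qquad x_kx_l\,e_{p-3},\qquad x_ix_kx_lx_m\,e_{p-4}.$$
Here $e_n$ is the elementary symmetric polynomial in the squares of the coordinates not involved. By (2.4), $T_{p+1}^{\,n}a_{p-2-n}\le a_{p-2}$. In units of $\sigma^2/N$ the three covariances are therefore
$$1+O(\omega_i^2+\omega_k^2),\qquad O(|\omega_k\omega_l|),\qquad O(|\omega_i\omega_k\omega_l\omega_m|).$$
Hence the covariance matrix $\Gamma$ of the upper entries of $\sqrt N B$ satisfies $\|\Gamma-1\|_{HS}^2=O(N)$.

Represent these entries as $\Gamma^{1/2}Z$, with $Z$ standard Gaussian. Let $W$ be the Wigner matrix with zero diagonal and upper entries $Z/\sqrt N$. Since $|\sqrt z-1|\le|z-1|$, we have $\mathbb E\|B-W\|_{HS}^2=O(1)$. Wigner's theorem and the Hoffman–Wielandt inequality give the first claim.

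We also have $\|\Gamma\|=O(\sqrt N)$. So for Lipschitz $\psi$ the function $N^{-1}\mathrm{Tr}\,\psi(B)$ is $O(N^{-3/4})$-Lipschitz in $Z$, and a fixed deviation from its mean has probability at most $e^{-cN^{3/2}}$.

To make this uniform in $x$, expand $H=\sum_{D\subset J}x_DH_D(y)$. W.h.p. the norm bound holds for all the polynomially many forms $H_D$, and $\max|g_I|\le N^{-1/4}$. Now
$$B(x)=\sum_{|D|\le p-2}\hat c_D\,\nabla^2H_D(\omega),\qquad \hat c_D=x_D|y|^{p-2-|D|}/\sigma .$$
We have $|\hat c_D|\le1$, because $x_D^2|y|^{2(p-2-|D|)}\le T_1\cdots T_{p-2}\le a_{p-2}$. Thus, for each $J$, the matrix $B$ is Lipschitz in operator norm as a function of the bounded parameter $(\hat c,\omega)$. The possible values of this parameter have nets of size $e^{O(N)}$. A union bound shows that w.h.p. every $B(x)$ has a positive fraction of its eigenvalues below $-2+\varepsilon$.

A local minimum cannot have $H=0$. By homogeneity it would then be a local minimum in $\mathbb R^N$ of the nonzero harmonic polynomial $H$. So $a_p>0$ at a local minimum, and interlacing gives the first inequality in (3.1). The expansion of $H$ gives, in the same way as for $\hat c_D$,
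$$H(x)^2\le K\,a_{p-2}\,(T_{p+1}+N^{-1/2}),$$
with $K$ depending only on $p$. Together with the first inequality for $\varepsilon=1$, this gives the second. ∎

**Lemma 2.** *Let $g$ be a centred Gaussian vector with covariance $1/N$ times the identity. Let $\mathcal M(g)$ be a symmetric matrix of size $N+O(1)$, linear in $g$, with $\|\mathcal M(g)\|_{HS}=O(|g|)$. Suppose that the mean spectral law of $\mathcal M/\sigma$ converges to $\mu_{sc}$ on Lipschitz functions. Condition $g$ to lie in an affine subspace of codimension at most $2N$, at distance $O(1)$ from the origin. Then, for fixed $k\ge1$ and $u$, and for $\varepsilon_N\to0$,*
$$\mathbb E\sup_{|u'-u|\le\varepsilon_N}|\det(\mathcal M+u'\sigma)|^k\le e^{kN(\log\sigma+\Omega(u))+o(N)} .$$

*Proof.* Put $\psi(z)=\log\max(|z+u\sigma|,\delta)$. The logarithm of the determinant is at most $\mathrm{Tr}\,\psi(\mathcal M)+o(N)$, and this trace is $O(\sqrt N)$-Lipschitz in $g$. Conditioning replaces $g$ by its orthogonal projection on the subspace, which moves it by $O(1)$ in mean. So the mean of the trace changes by $O(\sqrt N)$. By Gaussian concentration, the centred trace has bounded exponential moments. Let $N\to\infty$ and then $\delta\to0$. ∎

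The Hilbert–Schmidt hypothesis holds for all the Hessians below. Indeed they are contractions, with vectors of norm at most one, of a tensor of Euclidean norm $O(|g|)$.

## 4. Large spins and the upper bounds.

Let $\beta$ be a bounded function on the atoms and the dust. Write $\langle\beta\rangle$ for its mean over one draw, and $Y_\beta$ for its sum over $p$ draws. Let $\mathbb E_*$ denote expectation given no collision among these $p$ draws. For $s>0$ define
$$1+\chi=\sup_\beta\frac{p^2\langle\beta\rangle^2}{\mathbb E_*Y_\beta^2},\qquad S(w)=\frac12\log\lambda+1-\frac{2(p-1)}p\,\frac{a_{p-2}}{a_p}\,(1+\chi). \tag{4.1}$$
For $s=0$ put $S(w)=-\infty$. Optimizing over a constant added to $\beta$ gives
$$\chi\ge\frac{(p\langle\beta\rangle-\mathbb E_*Y_\beta)^2}{\mathrm{Var}_*Y_\beta}. \tag{4.2}$$

**Proposition 1.** *Let $p\ge3$ and $L>0$, and let $\mathcal C\subset\mathcal K$ be closed. Let $S'$ be a real number larger than*
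$$\sup\{S(w):w\in\mathcal C,\ a_{p-2}(w)\le e^{-2L}\}.$$
*Then w.h.p. at most $e^{NS'}$ of the minima counted by $\mathcal N(L)$ have $w(x)\in\mathcal C$.*

*Proof.* By Lemma 1 we may work where $T_{p+1}\ge c_p/2$. Let $C/N$ be the covariance of $\nabla H(x)$, so that $z^TCz=p!\sum_I(\partial_zx_I)^2$.

We first bound $C$ from below. Deal the sorted coordinates cyclically into $p+1$ groups $x^0,\dots,x^p$. Each group has $|x^n|^2\ge\delta:=T_{p+1}/(p+1)$. Decompose the corresponding parts of $z$ as $z^n=\beta_nx^n+z^n_\perp$, with $z^n_\perp\perp x^n$. Keeping only the sets $I$ which meet each group at most once, we get
$$z^TCz\ge\delta^p\sum_{k=0}^p\Bigl[\Bigl(\sum_{n\ne k}\beta_n\Bigr)^2+\sum_{n\ne k}|z^n_\perp|^2\Bigr]\ge\delta^p|z|^2 .$$
Also $C_{ik}=pa_{p-1}\delta_{ik}+O(|x_ix_k|)$, so $\|C-pa_{p-1}\|_{HS}=O(1)$. It follows that $\log\det C=N\log(pa_{p-1})+O(\sqrt N)$.

By the Kac–Rice formula, the mean density of stationary points at position $x$ and energy $E$ is
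$$p\Bigl(\frac N{2\pi}\Bigr)^{N/2}\frac{e^{-Np^2E^2\,x^TC^{-1}x/2}}{\sqrt{\det C}}\;\mathbb E\Bigl[\,\bigl|\det(\nabla^2H|_{x^\perp}-pE)\bigr|\;\Big|\;\nabla H=pEx\Bigr].$$
We integrate it over the pairs $(H(x),w(x))$ in a small neighbourhood of a given $(E,w)$, with $E<0$. Put $u=p|E|/\sigma$. Three factors remain to be estimated.

*The determinant.* After padding with zeros, $\nabla^2H|_{x^\perp}$ differs from $\sigma B$ by a matrix of bounded rank and bounded mean norm. Lemmas 1 and 2 give the factor $\sigma^Ne^{N\Omega(u)}$.

*The volume.* Some $k$ coordinates must carry a mass close to $w_1+\dots+w_k$, where $k$ is fixed but arbitrarily large. So the volume is at most $(2\pi e/N)^{N/2}(s+\varepsilon)^{N/2}e^{o(N)}$.

*The Gaussian weight.* Take $z_i=\beta_ix_i$, with the coordinates sorted. The Cauchy–Schwarz inequality gives
$$p^2x^TC^{-1}x\ge\frac{p^2(z\cdot x)^2}{z^TCz}=\frac{p^2\langle\beta\rangle^2}{a_p\,\mathbb E_*Y_\beta^2}.$$
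If $\beta$ equals its dust value on all but finitely many atoms, the right side is continuous in $w$. By dominated convergence such functions suffice in (4.1).

The mean number of stationary points in the neighbourhood therefore has exponent at most
$$\frac12\log\lambda+\frac12+\Omega(u)-\frac{u^2}2\,\frac{p-1}p\,\frac{a_{p-2}}{a_p}(1+\chi),$$
up to an arbitrarily small error. If this expression is $-\infty$, the exponent is arbitrarily negative. The expression decreases for $u\ge2$, and equals $S(w)$ at $u=2$.

Finally, consider the compact set
$$\{(E,w):\ E_{th}e^{-L}\le E\le0,\ \ w\in\mathcal C,\ \ T_{p+1}\ge c_p,\ \ u\ge2\}.$$
On this set $a_{p-2}\le e^{-2L}$. Finitely many of our neighbourhoods cover it, and they still cover it when $u\ge2$ is relaxed to $u\ge2-\varepsilon$, for small $\varepsilon$. Lemma 1 and Markov's inequality finish the proof. ∎

We now estimate $S(w)$. Since $\chi\ge0$ and $a_{p-2}/a_p\ge1/\rho_{p-1}\ge1$, we have
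$$S(w)\le\Sigma_{th}+\tfrac12\log s. \tag{4.3}$$

For a better bound, let $q_i$ be the probability that $p-1$ draws contain atom $i$, given that they have no collision. Put $q=0$ on the dust, and $V=\langle q^2\rangle-\langle q\rangle^2$. Then $\langle q\rangle=1-\rho$, and under $\mathbb E_*$ the law of each draw is reweighted by $(1-q)/\rho$.

By (2.4) the function $z\mapsto\log\mathbb E_*\prod_{\rm draws}(1+z\beta)$ is concave near $0$. This says that $\mathrm{Var}_*Y_\beta\le\mathbb E_*Y_{\beta^2}$. For $\beta=q-\langle q\rangle$ we obtain $\mathbb E_*Y_\beta=-pV/\rho$ and $\mathrm{Var}_*Y_\beta\le pV/\rho$. Since $\langle q\rangle^2\le M\langle q^2\rangle$, inequality (4.2) gives, for $M>0$,
$$\chi\ge\frac{pV}\rho\ge\frac{\mu(1-\rho)^2}M,\qquad\text{where }\ \mu:=\frac{ps}\rho\ge\lambda. \tag{4.4}$$
For $p\ge4$, maximizing over $\mu$ in the second step,
$$S(w)\le\tfrac12\log\mu-\tfrac12-\tfrac32\mu(1-\rho)^2\le-\log\bigl(\sqrt3\,e\,(1-\rho)\bigr). \tag{4.5}$$

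**Proof of Theorem 1.** For $p=3$ we have $a_{p-2}=1$, so the supremum in Proposition 1 is over the empty set. For $p\ge4$ we have $\rho^{p-3}\le a_{p-2}\le e^{-2L}$, so $\rho\le e^{-1/4}$. Since $\sqrt3\,e\,(1-e^{-1/4})>1$, the supremum is negative by (4.5). In both cases we may take $S'<0$. ∎

**Upper bound in Theorem 2.** For a single atom $t$ we have $a_l=(1-t)^{l-1}(1+(l-1)t)$. The variable $Y_\beta$ takes one value if the atom is missed and another if it is hit. The quantity $p\langle\beta\rangle$ is the average of these two values with weights $1-pt$ and $pt$. Hence
$$\frac{1+\chi}{a_p}=\frac{(1-pt)^2}{(1-t)^p}+\frac{(pt)^2}{pt(1-t)^{p-1}}, \tag{4.6}$$
and (4.1) reduces to (2.2). In particular $S(0)=\Sigma_{th}$ and $S'(0)=-\frac12$.

We must show that a single atom is optimal under the constraint $a_{p-2}(w)\le A(t)$. By (4.3), for small $t$ it is enough to consider small $M$. Put $\Delta=M-w_1$. We have
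$$a_{p-2}=1-\tbinom{p-2}2\sum_i w_i^2+(\text{terms of higher degree}),\qquad \sum_{i\ge2}w_i^k\le w_1^{k-1}\Delta .$$
Consequently
$$0\le A(w_1)-a_{p-2}(w)\le\tbinom{p-2}2w_1\Delta\,(1+O(M)).$$
Since $A'(z)=-2\binom{p-2}2z(1-z)^{p-4}$, there is $t'\in[w_1,w_1+\frac23\Delta]$ with $A(t')=a_{p-2}(w)$. The constraint gives $t'\ge t$.

Replace $w$ by the single atom $t'$. The dust increases by an amount between $\Delta/3$ and $\Delta$, and each $a_l$ changes by $O(M\Delta)$. To compare the values of $\chi$, take for $\beta$ in (4.2) the indicator of the dust. Then $\mathbb E_*Y_\beta=\mu$ and $\mathbb E_*Y_\beta(Y_\beta-1)=\mu\lambda$, so
$$\chi\ge\frac{\mu(1-\rho)^2}{1+\lambda-\mu},$$
with equality for a single atom. Here $1-\rho=O(M^2)$ and $1+\lambda-\mu=M+O(M^2)$.

If $\Delta\le M/2$, this lower bound changes by $O(M^2\Delta)$ under the replacement. If $\Delta>M/2$, then $\chi(t')=O(M^3)=O(M^2\Delta)$. In both cases $\chi(w)\ge\chi(t')-O(M^2\Delta)$. For small $M$ we conclude that
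$$S(w)\le S(t')-\frac\Delta6+O(M\Delta)\le S(t)-\frac{t'-t}3-\frac\Delta7 .$$

Proposition 1 now gives the upper bound. It gives a strictly smaller exponent on the closed set $\{|w_1-t|\ge\varepsilon\}\cup\{w_2\ge\varepsilon\}$. The last assertion of the theorem will therefore follow from the lower bound. ∎

**Upper bound in Theorem 3.** It suffices to prove (2.3), with error $o(1)$, along sequences such that $p\to\infty$, $L/p\to0$, and $\ell=L/\sqrt p$ converges in $[0,\infty]$. If $\ell\to0$, the upper bound is (4.3). The lower bound then follows from the case of small fixed $\ell$, because $\mathcal N$ is nonincreasing. So we assume, here and in section 6, that $\ell$ stays away from zero.

Elementary calculus gives
$$G=\max_{0<s<1}\Bigl[\frac12\log(ps)-1-\frac{32\,\ell^2s}{1-s}\Bigr]=\log\frac pL+O(1). \tag{4.7}$$
The maximum is at $s=e^{-2\zeta}$, where $64\ell^2s=(1-s)^2$.

Suppose that $a_{p-2}(w)\le e^{-2L}$ and $S(w)\ge G$. Since $G\to\infty$, (4.5) gives $\rho\to1$. From $\rho^{p-3}\le e^{-2L}$ we get $1-\rho\ge L/p$, so $\chi\ge s\ell^2$ by (4.4). Then $S(w)\ge G$ implies
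$$\tfrac32\chi\le\tfrac12\log(s\ell^2)+O(1)\le\tfrac12\log\chi+O(1).$$
Hence $\chi=O(1)$, and $V=O(1/p)$ by (4.4).

Fix $\eta\in(0,1)$. By Chebyshev's inequality the atoms with $q_i>\eta$ have total weight $O_\eta(1/p)$. For the other atoms we use $q_i\ge(p-1)w_i(1-q_i)$, which follows from $F_{p-2}\ge F_{p-1}$ at $w_i=0$. For $l<p$, the probability that $l$ draws contain atom $i$, given no collision, is at most $lw_i/\rho$. Therefore
$$1-\rho_{l+1}\le\frac l{p-1}\,\frac{1-\rho}{\rho(1-\eta)}+O_\eta(1/p).$$
Summing over $l$,
$$2L\le\sum_{l=1}^{p-1}\log\frac1{\rho_{l+1}}\le\frac{p(1-\rho)}{2\rho^2(1-\eta)}+O_\eta(1).$$
As $L\to\infty$, this gives $1-\rho\ge(4-o(1))L/p$. By (4.4), $\chi\ge(16-o(1))\ell^2s/M$. Since $\chi$ is bounded,
$$S(w)\le\tfrac12\log(ps)-1-2\chi+o(1)\le G+o(1),$$
and Proposition 1 applies. ∎

## 5. Construction of the minima.

Fix $p\ge4$, an integer $j\ge1$ and $s\in(0,1)$. Let $w$ consist of $j$ atoms of weight $M/j$. In this section $a_l$, $\rho$, $\sigma$ and $\lambda$ refer to this $w$.

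Write $x=(m,y)\in\mathbb R^j\times\mathbb R^{N-j}$. We temporarily restore the repeated indices in $y$, by setting
$$\tilde H(x)=\sum_\alpha\sqrt{p!/\alpha!}\;g_\alpha x^\alpha .$$
The sum is over multi-indices with $|\alpha|=p$ and $\alpha_1,\dots,\alpha_j\le1$. The $g_\alpha$ are independent centred Gaussians of variance $1/N$, and they include the $g_I$. The covariance of $\tilde H$ is $N^{-1}F_p\bigl((m_im_i')_i,\,y\cdot y'\bigr)$, so its law is invariant under rotations of $y$.

For a unit vector $\omega\in\mathbb R^{N-j}$ put $x(\omega)=(\bar m,\sqrt s\,\omega)$, where $\bar m_i=\sqrt{M/j}$. Then
$$f(\omega):=\tilde H(x(\omega))=\sum_dc_dX_d(\omega),\qquad c_d^2=\binom pds^dM^{p-d}\,b_{p-d},\qquad b_k=\prod_{0\le i<k}\Bigl(1-\frac ij\Bigr).$$
The $X_d$ are independent forms of degree $d$, with covariance $(\omega\cdot\omega')^d/N$. Sums over $d$ are restricted to $c_d>0$. The function $\xi(r)=\sum c_d^2r^d$ satisfies
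$$\xi(1)=a_p,\qquad\xi'(1)=ps\,a_{p-1},\qquad\xi''(1)=s^2\sigma^2 .$$

Choose an energy $E<0$, and real numbers $\nu_d$, not necessarily positive, such that
$$\sum\nu_d=1,\qquad\sum d\,\nu_d=ps,\qquad0\le\sum(p-d)(p-d-1)\nu_d\le p(p-1)M^2. \tag{5.1}$$
We look for stationary points of $f$ at which $X_d$ takes the value $h_d=E\nu_d/c_d$. Put
$$u=\frac{p|E|}\sigma,\qquad\mathcal E=\sum h_d^2,\qquad\Sigma=\frac12\log\lambda+\frac12+\Omega(u)-\frac{\mathcal E}2 .$$

Let $\mathcal E_2(r)$ be the least $|g|^2$ for which two given points of overlap $r$ are both stationary for $f$, and both have $X_d=h_d$ for all $d$. With $\gamma(r)=\xi'(r)/\xi'(1)$ and $r_0=1/20$, define
$$\Psi(r)=\frac12\log\frac{1-r^2}{1-\gamma(r)^2}+\mathcal E-\frac{\mathcal E_2(r)}2,\qquad\kappa=\max\Bigl(0,\sup_{-r_0\le r<1}\Psi(r)\Bigr).$$
The constraints on the values alone give $\mathcal E_2\ge\sum2h_d^2/(1+r^d)$, so
$$\mathcal E-\tfrac12\mathcal E_2(r)\le\sum h_d^2|r|^d. \tag{5.2}$$

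**Proposition 2.** *Given $\varepsilon,\eta,K_0>0$, there is $\kappa_0>0$, independent of $p$, $j$ and $s$, with the following property. Assume (5.1), and suppose that $u\ge2+\eta$, $\Sigma>0$, $\kappa\le\kappa_0$ and*
$$\max\bigl(\mathcal E,\ \rho^{-1},\ (\rho^{-1}-1)\sqrt{ps}/M\bigr)\le K_0 .$$
*Then for every $\Sigma'<\Sigma$, w.h.p. $H$ has at least $e^{N\Sigma'}$ gapped minima with $|H/E-1|\le\varepsilon$.*

*Proof.* The constants $K_1,K_2$ below depend only on $K_0$.

*Step 1: a local chart.* For $x=x(\omega)$ and $v\perp x$ put
$$\phi(v)=a_p^{-1/2}\,(1+|v|^2/p)^{-p/2}\,\tilde H(x+v/\sqrt p).$$
This is $\tilde H/\sqrt{a_p}$ on the sphere, in a chart centred at $x$.

Allow $v$ to be complex, and write $x+v/\sqrt p=(m',y')$. As a linear function of $g$, the value $\tilde H(m',y')$ has squared norm $F_p((|m_i'|^2)_i,|y'|^2)$. At $v=0$ we have $\partial_s\log F_p=p/\rho$. Euler's identity then gives $(\partial_s-\partial_{w_i})\log F_p=p(\rho^{-1}-1)/M$. By concavity and the orthogonality of $v$ and $x$,
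$$\log\frac{F_p((|m_i'|^2)_i,|y'|^2)}{a_p}\le2(\rho^{-1}-1)\frac{\sqrt{ps}}M\,|v|+\frac{|v|^2}\rho .$$
Cauchy's estimates on $|v|\le2$ now show that, for every $g$,
$$\|\nabla^k\phi(v)\|\le K_1|g|\qquad(0\le k\le4,\ \ v\text{ real},\ \ |v|\le1). \tag{5.3}$$

*Step 2: stability.* Call $\omega$ a *candidate* if it is stationary for $f$ and $|X_d(\omega)-h_d|<1/N$ for all $d$. Call it *good* if in addition
$$|\phi(0)-E/\sqrt{a_p}|+|\nabla\phi(0)|<N^{-1/3},\qquad\nabla^2\phi(0)\succ\eta/2,\qquad\sup_{|v|\le1}\|\nabla^3\phi(v)\|<K_2 .$$
We claim that a candidate is good with conditional probability $1-o(1)$.

Condition on stationarity and on the values $X_d(\omega)$. Up to an error $O(1/N)$ in its coefficient vector, the conditional mean of $\tilde H$ is
$$\bar H(m,y)=E\sum_d\nu_d\,\frac{e_{p-d}(m)}{e_{p-d}(\bar m)}\Bigl(\frac{y\cdot\omega}{\sqrt s}\Bigr)^d,$$
where $e_k(m)$ is the elementary symmetric polynomial in $m_1,\dots,m_j$. The coefficient vector of $\bar H$ has norm $\sqrt{\mathcal E}$.

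By (5.1), $\bar H(x)=E$ and $\nabla\bar H(x)=pEx$. Only $j+1$ components of the gradient remain random, and each has variance $O(1/N)$. This gives the first condition.

For the third condition, (5.3) bounds the contribution of the mean. It also shows that the centred process $\nabla^3\phi(v)[v',v',v']$, indexed by two unit balls, is $O(K_1/\sqrt N)$-Lipschitz in $L^2$. Dudley's bound and concentration then give $K_2$.

For the second condition, split $x^\perp=\mathcal U\oplus\mathcal V$. Here $\mathcal V$ is the orthogonal complement of $\omega$ in $\mathbb R^{N-j}$, and $\dim\mathcal U=j$. The Hessian of $\bar H$ on $x^\perp$ has only a $\mathcal U\times\mathcal U$ block. By permutation symmetry this block splits into two parts.

- On vectors $v\in\mathbb R^j$ with $\sum v_i=0$, it equals $-|v|^2\,\partial_1\partial_2\bar H$. This is nonnegative, by $E<0$ and the lower inequality in (5.1).
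- On the unit vector $(\sqrt{s/M}\,\bar m,\,-\sqrt M\,\omega)$, it equals $E\bigl[\sum\nu_d(d-ps)^2/(Ms)-p\bigr]$. This is nonnegative, by the upper inequality in (5.1).

So the mean Hessian is positive semidefinite.

The three blocks of the centred Hessian are independent, since they come from the terms of degree $0$, $1$ and $2$ in the $\mathcal V$ variables. The $\mathcal U\times\mathcal U$ block is $o(1)$ in probability. The $\mathcal V\times\mathcal V$ block is $\sigma W$, where $W$ is a GOE matrix with off-diagonal variance $1/N$.

The mixed block has independent rows, one for each vector $n$ of an orthonormal basis of $\mathcal V$. On the $(j+1)$-dimensional space spanned by $\mathbb R^j$ and $\omega$, the field $\partial_n\tilde H$ has covariance $pF_{p-1}/N$. It is conditioned only to vanish at $x$. Let $i,k$ run over the $j+1$ coordinates of this space, and let $\partial_i$ act on the corresponding argument of $F_{p-1}$. For $v\in\mathcal U$, (2.4) gives
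$$N\,\mathrm{Var}(\partial_v\partial_n\tilde H\mid\partial_n\tilde H)=pF_{p-1}\Bigl[\sum_iv_i^2\,\partial_i\log F_{p-1}+\sum_{i,k}x_iv_ix_kv_k\,\partial_i\partial_k\log F_{p-1}\Bigr]\le\sigma^2|v|^2 .$$
Hence the centred Hessian, with its $\mathcal U\times\mathcal U$ block deleted, becomes $\sigma$ times a GOE matrix after the addition of an independent centred Gaussian matrix. By Jensen's inequality and concentration, its norm is at most $2\sigma+o(1)$. Therefore
$$\nabla^2\phi(0)\succeq(u-2-o(1))\frac\sigma{p\sqrt{a_p}}\succ\frac\eta2,$$
because $\sigma^2\ge\frac34p^2a_p$. The claim is proved.

At a good point, $\nabla^2\phi\succeq\eta/4$ on the ball of radius $\varrho=\min(1,\eta/(4K_2))$. For large $N$ this ball contains no other good point. Indeed, by convexity such a point would be at distance $O(N^{-1/3})$. But the spherical Hessian of $f$ is positive on a neighbourhood of $\omega$ of radius independent of $N$, so $f$ has no second stationary point there.

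*Step 3: the two moments.* Let $\mathcal Z$ be the number of good points. At a candidate, the spherical Hessian of $f$ is $s\sigma(W+u)+O(1/N)$. Since $u>2$, its determinant is $(s\sigma)^Ne^{N\Omega(u)+o(N)}$ with conditional probability $1-o(1)$. Up to $e^{o(N)}$, the other factors in the Kac–Rice formula are the volume $(2\pi e/N)^{N/2}$, the gradient density $(N/2\pi\xi'(1))^{N/2}$, and the probability $e^{-N\mathcal E/2}$ of the values. By step 2,
$$\mathbb E\mathcal Z\ge e^{N\Sigma-o(N)} .$$

Distinct good points have overlap at most $1-\delta$, with $\delta>0$ independent of $N$. Consider pairs of candidates with overlap $r\in[-r_0,1-\delta]$. Their two gradients are jointly nondegenerate, because a form of degree $p\ge3$ can have arbitrary values and gradients at two nonparallel points. The components orthogonal to both points form independent pairs with correlation $\gamma(r)$. So volume and gradient density together give the square of the one-point factors, times
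$$\Bigl(\frac{1-r^2}{1-\gamma(r)^2}\Bigr)^{N/2}e^{o(N)} .$$

Given that both gradients vanish, the constraints on the values define a convex set. Its squared distance from the origin is at least $\mathcal E_2(r)-o(1)$, since the problem involves only the restrictions of the $X_d$ to a plane and so has fixed finite dimension. The probability of this set is thus at most $e^{-N\mathcal E_2(r)/2+o(N)}$.

We separate the two determinants from this event by Hölder's inequality, and apply Lemma 2 with $k$ arbitrarily large. The mean number of such pairs is then at most $e^{N(2\Sigma+\kappa)+o(N)}$.

More negative overlaps need no computation. The inequality $|\sum_{\rm good}\omega|^2\ge0$ gives
$$r_0\,\#\{\text{good pairs with }r<-r_0\}\le\#\{\text{good pairs with }r\ge-r_0\},$$
where the right side includes the diagonal. Hence
$$\mathbb E\mathcal Z^2\le(1+r_0^{-1})\bigl(\mathbb E\mathcal Z+e^{N(2\Sigma+\kappa)+o(N)}\bigr).$$
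By the Paley–Zygmund inequality, the event $\mathcal A=\{\mathcal Z\ge2e^{N\Sigma'}\}$ has probability at least $e^{-N\kappa-o(N)}$.

*Step 4: typical disorder.* By Gaussian isoperimetry, w.h.p. $g$ is within distance $2\sqrt{\kappa_0}$ of some $g'\in\mathcal A$. Consider a good point of $g'$. By (5.3), passing from $g'$ to $g$ changes $\phi$ and its first two derivatives by at most $2K_1\sqrt{\kappa_0}$.

Choose $\kappa_0$ small in terms of $\varepsilon$, $\eta$ and $K_0$. Then the new function has Hessian at least $\eta/8$ on $|v|\le\varrho$, and has a minimum in $|v|<\varrho/4$. Since $|E|/\sqrt{a_p}\ge1$, we can also ensure that $|\tilde H/E-1|\le\varepsilon/2$ at this minimum. By the separation in step 2 these minima are distinct. So w.h.p. $\tilde H$ has at least $2e^{N\Sigma'}$ gapped minima in this energy window.

*Step 5: removing the repeated indices.* Assign each monomial of $R=\tilde H-H$ to its first repeated index. This gives $R=\sum_{i>j}x_i^2\,\mathcal G_i(x)$. By the norm bound, w.h.p. $H$, $\tilde H$ and the vector-valued map $\mathcal G$ are bounded on the unit ball, together with their derivatives. Consequently, uniformly on the sphere and in operator norm,
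$$|R|+|\nabla R|=O(\|y\|_\infty),\qquad\nabla^2R=2\,\mathrm{diag}(\mathcal G_i)+O(\|y\|_\infty). \tag{5.4}$$

Call a minimum of $\tilde H$ *spread* if $\|y\|_\infty\le N^{-1/3}$, and the numbers $\partial_i^2\tilde H$ with $i>j$ are all within $N^{-1/3}$ of their average. Apply to $y$ an independent uniform rotation, which preserves the law of $\tilde H$. By concentration on the sphere, each minimum becomes spread with probability $1-o(1)$. By Markov's inequality, w.h.p. at least half of the minima with the gap and the energies of step 4 are spread.

Since $H$ is multilinear, $\partial_i^2\tilde H=\partial_i^2R$. At a spread minimum the $\mathcal G_i$ therefore differ from one another by $o(1)$. As $\sum\mathcal G_i^2=O(1)$, they are all $o(1)$. By (5.4), $R$ and its first two derivatives are $o(1)$ there. Each spread gapped minimum thus lies within $o(1)$ of a gapped minimum of $H$. The resulting minima are distinct, because the gapped minima of $\tilde H$ are uniformly separated. ∎

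## 6. The lower bounds.

**Lower bound in Theorem 2.** Take $j=1$, $M=t$, $\nu_p=1-pt$ and $\nu_{p-1}=pt$. Conditions (5.1) hold. By (4.6), $\Sigma\to S(t)$ as $u\downarrow2$. We show that $\kappa=0$ when $t$ and $u-2$ are small.

For $|r|\le r_0$ we have $|\gamma(r)|\le r^2$ and $\mathcal E\le5$. So (5.2) gives
$$\Psi(r)\le-\tfrac12\log(1+r^2)+5|r|^3\le0 .$$

For $r_0\le r<1$, put $\tau=r^{p-2}$ and $Q=\sum_{i=0}^{p-2}r^{2i}$. View $X_d$ as a symmetric multilinear form, and define the linear functions of $g$
$$\Lambda_d=X_d(\omega)+X_d(\omega'),\qquad U_d=\frac{X_d(\omega,\dots,\omega,\omega')+X_d(\omega',\dots,\omega',\omega)-r\Lambda_d}{1-r^2}.$$
Their scalar products are
$$|\Lambda_d|^2=2(1+r^d),\qquad\Lambda_d\cdot U_d=2r^{d-1},\qquad|U_d|^2=\frac2d\Bigl[\frac{1-r^d}{1-r^2}+(d-1)r^{d-2}\Bigr].$$
These stay bounded as $r\to1$. For $d=p$ the Gram determinant is $\frac4p(Q+(p-1)\tau)\ge\frac4p$.

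Stationarity at both points implies $pc_pU_p+(p-1)c_{p-1}U_{p-1}=0$. Let $t\to0$ and $u\to2$. For bounded $|g|$ the constraints then force $U_p\to0$ and $\Lambda_p\to2E_{th}$, uniformly in $r$. Also $\mathcal E\to E_{th}^2$, and $(1-\gamma^2)/(1-r^2)\to Q$ uniformly. Inverting the Gram matrix gives, uniformly in $r$,
$$\Psi(r)\le-\frac12\log Q+\frac{4(p-1)}p\,\frac\tau{1+\tau}\,\frac{Q-1}{Q+(p-1)\tau}+o(1). \tag{6.1}$$

The main term is the two-point function of [6] at the threshold. Its sign can be checked directly from the inequality
$$4(p-1)\,\tau\,(Q+1)\le p(1+\tau)\bigl(Q+(p-1)\tau\bigr).$$
This inequality is linear in $Q$, and $(p-1)\tau\le Q\le p-1$ by the inequality of arithmetic and geometric means. At the two endpoints it reduces to $\tau\le1$ and to $4\tau\le(1+\tau)^2$, so it holds. Thus (6.1) gives
$$\Psi(r)\le\frac{Q-1}{Q+1}-\frac12\log Q+o(1),$$
which is uniformly negative because $Q\ge1+r_0^2$. Hence $\kappa=0$.

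Now fix a small $t$. Apply the construction with an atom $t'$ slightly larger than $t$, and with $u$ so close to $2$ that
$$E=\tfrac u2\,E_{th}\sqrt{A(t')}>E_{th}\sqrt{A(t)} .$$
For small $\varepsilon$, the minima given by Proposition 2 are counted by $\mathcal N(L)$. Letting $u\downarrow2$ and $t'\downarrow t$ proves the lower bound. ∎

**Lower bound in Theorem 3.** We work along the sequences fixed in section 4, and all limits below are as $p\to\infty$. Take $s=e^{-2\zeta}$ and $E=E_{th}e^{-L-1}$. Then $M$ converges to a positive limit and $ps\to\infty$. Put
$$\theta=\frac pj,\qquad\theta_0=\frac{4L}{pM^2}.$$
We have $\theta_0\to0$, and $\theta_0^2\,ps=1/(4M^2)$ by the relation following (4.7). Consider integers $j$ with $\theta_0/2\le\theta\le2\theta_0$. For these, $1-\theta\le\rho_l\le1$ for all $l\le p$.

Let $d$ be binomial with parameters $p$ and $s$, so that $a_p=\mathbb E\,b_{p-d}$. The variable $Z=(d-ps)/\sqrt{pMs}$ tends to a standard Gaussian, and has bounded exponential moments.

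The increments of $\log b_{p-d}$ in $d$ lie in $[0,2\theta]$. They equal $\theta M(1+o(1))$ where $Z$ is bounded. With $d_0=\lfloor ps\rfloor$, it follows that
$$\log\frac{b_{p-d}}{b_{p-d_0}}=\theta M\sqrt{pMs}\;Z+o(1)\qquad\text{for bounded }Z, \tag{6.2}$$
and that the left side is always $O(1+|Z|)$. Therefore
$$\log a_{p-2}=\log b_{p-d_0}+O(1)=-(1+o(1))\frac{\theta pM^2}2,\qquad\log\frac u2=L\Bigl(\frac\theta{\theta_0}-1+o(1)\Bigr).$$
Changing $j$ by one changes every $\log b_k$ with $k\le p$, and hence $\log u$, by $O(\theta^2)$. So for any fixed $\eta>0$ we can choose $j$ such that $u\to2+2\eta$. Then $\theta/\theta_0\to1$, and the coefficient of $Z$ in (6.2) tends to a number $\alpha>0$ with $\alpha^2=\lim M/4$.

By (6.2), under the probability $\pi_d=c_d^2/a_p$ the variable $Z$ converges, with all its moments, to a Gaussian of mean $\alpha$ and variance one. Let $\bar Z=\mathbb E_\pi Z$, and take
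$$\nu_d=\pi_d\Bigl(1-\frac{\bar Z\,(Z-\bar Z)}{\mathrm{Var}_\pi Z}\Bigr).$$
Then
$$\sum\nu_d=1,\qquad\sum\nu_dZ=0,\qquad\sum\nu_dZ^2\to1-\alpha^2,\qquad\sum\nu_d^2/\pi_d\to1+\alpha^2 .$$
Moreover
$$\sum(p-d)(p-d-1)\nu_d=pMs\sum\nu_dZ^2+pM(pM-1),$$
so (5.1) holds for large $p$. We also get $\mathcal E\to(2+2\eta)^2(1+\alpha^2)$. Finally $(\rho^{-1}-1)\sqrt{ps}/M\le2\theta\sqrt{ps}/M$ is bounded. So Proposition 2 can be used with $K_0$ independent of $p$.

It remains to check that $\kappa\to0$. The weights $d\,c_d^2/\xi'(1)$ and $h_d^2$ are tight in the variable $Z$, and $ps\to\infty$. So for each fixed $r_1\in(r_0,1)$,
$$\gamma(r_1)\to0,\qquad\sum h_d^2r_1^d\to0 .$$
By (5.2), $\Psi\le o(1)$ on $[-r_0,r_1]$. On $[r_1,1)$, the convexity of $\gamma$ gives
$$\Psi(r)\le\frac12\log\frac{2(1-r_1)}{1-\gamma(r_1)}+\mathcal E,$$
which is negative if $r_1$ is fixed close enough to $1$. Hence $\kappa\to0$.

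Apply Proposition 2 with $\varepsilon=\frac12$. It produces minima counted by $\mathcal N(L)$, with exponent
$$\Sigma=\frac12\log(ps)+\frac12+\Omega(2+2\eta)-2(1+\eta)^2\Bigl(1+\frac M4\Bigr)+o(1).$$
Up to $O(\eta)+o(1)$ this equals $\frac12\log(ps)-1-M/2$, which is $G$. Since $\eta$ is arbitrary, the theorem follows. ∎

## 7. Conclusions.

When the couplings involve distinct spins, the threshold depends on the configuration. It equals $E_{th}\sqrt{a_{p-2}}$, where $a_{p-2}$ is the probability that $p-2$ sites drawn with weights $x_i^2$ are all different. For $p=3$ this probability is one. For $p\ge4$ it can be lowered at a finite cost in entropy, which the positive complexity at $E_{th}$ is able to pay.

The description of [4] therefore cannot be strengthened to a census of all the minima of its Hamiltonian when $p\ge4$. Likewise, the absence of minima above the threshold, proved in [5], depends on the terms with repeated indices. For large $p$ the omission is substantial. The minima above $E_{th}e^{-L}$ have the same complexity as those at the threshold, up to $o(1)$, whenever $L=o(\sqrt p)$. They disappear only when $L$ is of order $p$.

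We have not made the constants $t_p$ and $c$ explicit. Outside the ranges of Theorems 1–3, the complexity is bounded above by Proposition 1 but is not determined. In particular the exact energy of the highest minimum at a given $p\ge4$ remains open. We make no claim that any dynamics reaches these minima.
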